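# Exact Recovery of Overlapping Temporal Communities: An Exponential Tradeoff between Size and Persistence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how small a community in a time-evolving network can be and still be recovered efficiently. Chen, Kawadia and Urgaonkar showed that $m$ snapshots of an $n$-node network suffice for fixed, disjoint communities of size $K=\Omega(\sqrt{n/m})$, and conjectured an extension to communities that overlap and change. We give a method, built on a max-norm convex program, that achieves exact recovery in polynomial time for $K\ge\sqrt n\,e^{-Lm}$, where $L$ is any constant, provided a logarithmic information condition holds. The communities may overlap, have very different sizes, drift at every snapshot, and appear or disappear at unknown times. We also prove a matching lower bound for statistics of bounded treewidth, and a lower bound for low-degree polynomials.

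## I. Introduction

A community that is too small to be seen in one snapshot of a network can become visible if it persists. A basic question is how much size can be traded for persistence.

Chen, Kawadia and Urgaonkar [1] studied this question for $m$ independent snapshots of a planted partition with constant edge densities. Their trace-norm program recovers the partition when the common cluster size is $K=\Omega(\sqrt{n/m})$. The theorem allows neither overlaps nor changes. They conjectured that both restrictions can be removed, as long as consecutive changes are $m$ snapshots apart.

In this paper we remove both restrictions and replace the square-root tradeoff by an exponential one. For every constant $L$, clusters of size
$$K\ge \sqrt n\,e^{-Lm}$$
can be recovered exactly in polynomial time. In the setting of [1], the only further requirement is $Km\gtrsim\log n$, which every algorithm needs. For example, take clusters of size $n^{a}$ with $0<a<1/2$. The theorem in [1] asks for $n^{1-2a}$ snapshots. We need only $\eta\log n$, for any fixed $\eta>0$, even if the clusters overlap and drift.

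**Our approach:** We guess a few nodes of a cluster and discard the nodes that are weakly connected to them over a time window. With overlaps, the guessed nodes may also lie in other, much larger clusters. They must therefore represent their cluster as seen from all $n$ nodes at once. A union bound would require a sample of about $\log n$ nodes, and hence quasi-polynomial time. We show that a sample of constant size suffices, because time averages of overlapping cluster structures have bounded max norm. The same norm gives a convex program that denoises the remaining network, and the same sampling argument rounds its solution.

To summarize, Theorem 1 recovers clusters of size $\sqrt n e^{-Lm}$ in time $n^{O(1+L)}$, up to a polynomial factor in the number of snapshots. Theorem 2 shows that at this size, subgraph statistics need treewidth $\Omega(L)$ even to correlate with a fixed partition. Our guarantee implies the one conjectured in [1] for separated covers (Definition 1). It is attained by a new method, and we make no claim about the program of [1] itself.

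**Remark on terminology:** "Cluster" and "community" mean the same thing. An interval is a nonempty set of consecutive snapshots. Logarithms are natural.

## II. Related Work

For one snapshot with constant densities, the convex guarantee of Chen and Xu [2] requires $K\gtrsim\sqrt n$. Lim, Chen and Xu [3] extend convex clustering to general pairwise observations, including time-varying graphs. Thresholds for many snapshots and a bounded number of fixed blocks appear in [4], [5].

The closest work is that of Taylor, Caceres and Mucha [6]. Their random-matrix calculations show that thresholding the sum of the snapshots can make the spectral detectability limit decay exponentially. They leave overlaps open. Combining their thresholding with [2] gives exact recovery of fixed, disjoint, equal clusters for $K\gtrsim\log n+\sqrt n e^{-c_0m}$, with one particular rate $c_0(p,q)$. So exponential decay at some rate is not new in that case.

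Clusters smaller than $\sqrt n$ can also be found in a single graph whose cross-cluster density is polynomially small [7]–[9]. Thresholding produces such a graph once $m\gtrsim\log n$. These results again concern fixed, disjoint clusters. Theorem 1 gives every rate $L$ for every $m$, has no $\log n$ floor on $K$, and allows overlaps and changes.

For static overlapping clusters, Abbe and Sandon [10] treat linear sizes, and Anandkumar et al. [11] treat random mixed memberships with sizes above $\sqrt n$. Arora et al. [12] use bounded membership, a gap assumption and enumeration of samples, all of which we adopt. They also assume that communities account for a significant share of each node's edges. Here that share may vanish.

Several of our tools are borrowed. Guessing nodes to shrink an instance is due to Alon, Krivelevich and Sudakov [13]. The max norm was used for clustering by Jalali and Srebro [14], and Lemma 2 is Maurey's sampling argument [15]. Our lower bound is in the framework of Schramm and Wein [16] and uses the dual-certificate approach of Sohn and Wein [17]. Single-snapshot low-degree bounds for block models appear in [7], [8], [17], [18]. Kunisky and Mao [19] use counts of bounded-treewidth subgraphs to find planted cliques, which motivates the treewidth class below.

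## III. Formulation and Algorithm

We observe adjacency matrices $A^1,\dots,A^T$ on $n\ge2$ nodes, and write $N=nT$. For a matrix $M$ and nonempty node sets $X,X'$, let $M(X,X')$ be the average of the entries in $X\times X'$. We abbreviate $M(\{v\},X)$ to $M(v,X)$. The principal submatrix on $V$ is $M_V$, and $\|\cdot\|$ is the spectral norm.

### A. Covers and Persistence

A *cover* is a family of nonempty node sets, called clusters, whose union is $[n]$. An outlier is treated as a cluster of size one. The *co-membership matrix* $Z$ has $Z_{ij}=1$ if some cluster contains both $i$ and $j$, and $Z_{ij}=0$ otherwise.

**Definition 1 (Separated Cover).** A cover is *$(d,\theta)$-separated* if every node lies in at most $d$ clusters, and $Z(v,C)\le\theta$ for every cluster $C$ and every node $v\notin C$.

We assume $0\le\theta<1/d$. Section IV shows that this is close to necessary for identifiability. Every partition is $(1,0)$-separated. A cluster need not have any node of its own: the rows and columns of a large grid form a separated cover.

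Let $\mathcal C^t$ be the cover at time $t$, with matrix $Z^t$. The constant $\delta>0$ below is fixed in (1).

**Definition 2 (Persistence).** A set $C$ is *$m$-persistent* if there is an interval $W$ of length $m$ such that, for every $t\in W$, some $C^t\in\mathcal C^t$ satisfies $|C^t\triangle C|\le\delta|C|$.

A large persistent cluster may thus gain and lose members at every snapshot.

### B. Screening

The method takes as input $d$, $\theta$, the in-cluster and cross-cluster densities $p>q$, and a rate $L\ge0$. It uses the constants
$$
\begin{gathered}
\kappa=\frac1{p-q},\quad \gamma=2^d,\quad \tau=\frac{1+\theta}2,\quad \varepsilon=\frac{1/d-\theta}{12},\quad \zeta=\frac{\varepsilon}{10\kappa},\quad \delta=\varepsilon\zeta,\\
\xi=\frac{\delta^2}{24\kappa^2},\qquad c=\frac{6\kappa^2}{\zeta\varepsilon^2},\qquad \ell=\Big\lceil\frac{\kappa^2}{\varepsilon^2}\Big(\gamma^2+\frac2\xi+2L\Big)\Big\rceil .
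\end{gathered}\tag{1}
$$
Only $\ell$ depends on $L$. Note that $1-\tau=\tau-\theta\ge6\varepsilon$.

Set $B^t_{ij}=(A^t_{ij}-q)/(p-q)$ for $i\ne j$, and $B^t_{ii}=1$. For an interval $W$, let $B^W$ and $Z^W$ be the averages of $B^t$ and $Z^t$ over $t\in W$. For every interval $W$ and every set $S$ of $\ell$ nodes, we form
$$V=\{v\notin S:\ B^W(v,S)\ge\tau\}.\tag{2}$$

### C. Convex Relaxation

Let $\mathcal M$ be the class of square matrices of the form $M_{vu}=\langle a_v,b_u\rangle$ with $\|a_v\|_2^2,\|b_u\|_2^2\le\gamma$. This is the max-norm ball of radius $\gamma$. Equivalently, $M$ is the off-diagonal block of a positive semidefinite matrix whose diagonal is at most $\gamma$.

For each nonempty $V$ from (2), we solve the semidefinite program
$$\min_{M\in\mathcal M}\ \|B^W_V-M\|.\tag{3}$$
Let $\hat M$ be any feasible point whose value is within $1$ of the optimum.

### D. Post-processing

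For each $\hat M$ and each $S'\subseteq V$ of size $\ell$, we add the set
$$X=\{v\in V:\ \hat M(v,S')\ge\tau\}\tag{4}$$
to a list $\mathcal L$, if it is nonempty. We also add all nonempty sets of at most $\ell/\delta$ nodes.

To estimate the cover on an interval $J$, which may be a single snapshot, we refine each $X\in\mathcal L$ to
$$R=\{v\in[n]:B^J(v,X)\ge\tau\}.$$
The output $\hat{\mathcal C}(J)$ consists of the refined sets that satisfy $|R||J|\ge c\log N$ and
$$B^J(v,R)\ge1-\varepsilon\ \text{ for all }v\in R,\qquad B^J(v,R)\le\theta+\varepsilon\ \text{ for all }v\notin R.\tag{5}$$

### E. Remarks on the Method

**Inputs:** The method is not given the number of clusters, their sizes, their lifetimes or the change times.

**Complexity:** There are at most $T^2n^{\ell}$ programs (3). The Gram matrices in each range over a bounded convex set containing a ball of constant radius, so the ellipsoid method finds $\hat M$ in polynomial time. The list has at most $T^2n^{2\ell}+n^{\ell/\delta}$ members. For fixed $p,q,d,\theta$, all outputs are therefore computed in time $n^{O(1+L)}T^{O(1)}$. The constants are large, and we have not optimized them.

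## IV. Theoretical Analysis

We show that a cluster is recovered whenever its own size and persistence are large enough, however quickly the other clusters change. We then show that the tradeoff is optimal for a broad class of statistics.

**Definition 3 (Multi-Snapshot Planted Cover Model).** Fix $0\le q<p\le1$ and an arbitrary sequence $\mathcal C^1,\dots,\mathcal C^T$ of $(d,\theta)$-separated covers. The entries $A^t_{ij}$, for $i<j$ and $t\in[T]$, are independent Bernoulli variables with means $q+(p-q)Z^t_{ij}$.

The model analyzed in [1] is the case of a constant partition into equal clusters, with $T=m$ and $q<\frac12<p$.

**Theorem 1.** *Let $L\ge0$, possibly depending on $n$. Under the multi-snapshot planted cover model, with probability at least $1-10d/N^2$, the following hold for all intervals $J$.*

*(i) Let $C$ be a cluster at every time in $J$, and suppose that $C$ is $m$-persistent. If*
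$$|C|\ge\sqrt n\,e^{-Lm}\qquad\text{and}\qquad |C||J|\ge c\log N,$$
*then $C\in\hat{\mathcal C}(J)$.*

*(ii) If the cover is constant on $J$, in particular if $|J|=1$, then every member of $\hat{\mathcal C}(J)$ is a cluster of that cover.*

The proof is in Appendix A. Combining the two parts gives the following.

**Corollary 1.** *Suppose every cluster other than the outliers is $m$-persistent and has at least $K\ge\sqrt n e^{-Lm}$ nodes. With the same probability, the cover is recovered exactly on every change-free interval of length at least $c\log N/K$. In particular:*

- *In the model of [1], exact recovery holds whenever $K\ge\max\{\sqrt n e^{-Lm},\ c\log(nm)/m\}$.*
- *If $K\ge c\log N$, the cover at every snapshot, and hence every change time, is recovered exactly.*

**Remarks on Theorem 1:**

1. *The conjecture of [1].* Suppose $K=\Omega(\sqrt{n/m})$ and each cover lasts at least $m$ snapshots. Then $K\ge\sqrt n e^{-Lm}$ for a constant $L$. Corollary 1 recovers each of the successive covers as long as $\log N=o(\sqrt{nm})$.

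2. *The logarithmic condition is necessary.* For $2\le K\le\sqrt n$ with $K$ dividing $n$, there are $e^{\Omega(n\log n)}$ partitions into clusters of size $K$. For fixed $q>0$, the law of $m$ snapshots under each has Kullback–Leibler divergence $O(nKm)$ from the law with no clusters. By Fano's inequality, exact recovery requires $Km=\Omega(\log n)$.

3. *The bound $\theta<1/d$ is nearly necessary.* Take a projective plane of order $d-2$. For each line, form a cluster from its points and many private nodes. Any two points share a line, so adding the set of all points as a further cluster leaves $Z$ unchanged. Both covers are $(d,\frac1{d-2})$-separated, and they generate the same data. Duplicating nodes makes all the clusters as large as desired.

4. *Sparse snapshots.* For a constant cover, $p$ and $q$ may depend on $n$. Group the snapshots into blocks of length $b=\lceil16p/(p-q)^2\rceil$, and threshold each pair's edge count at $b(p+q)/2$. By Chebyshev's inequality, the new densities satisfy $q'\le1/4$ and $p'\ge3/4$. Theorem 1 then applies with $\lfloor m/b\rfloor$ snapshots and $\kappa\le2$.

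We now turn to the lower bound, which needs neither overlaps nor changes. As in [7], [8], [18], give the nodes independent uniform labels $\sigma_i\in[r]$, and let $K=n/r$ be the mean cluster size. We observe $m$ snapshots of the resulting partition and wish to estimate
$$x=\mathbf 1\{\sigma_1=\sigma_2\}-1/r.$$
The *graph* of a monomial in the variables $A^t_{ij}$ is the simple graph formed by the pairs $ij$ that occur in it.

**Theorem 2.** *Let $0<q<p<1$ and $\chi=(p-q)^2/(q(1-q))$, and let $D,w\ge1$ be integers. Let $f$ be a polynomial in the snapshots, and suppose that one of the following holds.*

*(a) The degree of $f$ is at most $D$, and $\Gamma=e^{(3+\chi)\sqrt{mD}}$.*

*(b) The graph of every monomial of $f$ has treewidth at most $w$ and at most $\sqrt n$ nodes, and $\Gamma=e^{(3+\chi)mw}$.*

*If $K\le\sqrt n/\Gamma^2$, then*
$$\mathbb E[fx]^2\le\frac2{\sqrt n}\,\mathbb E[f^2]\,\mathbb E[x^2].$$

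The proof is in Appendix B.

**Remarks on Theorem 2:** Class (b) allows an arbitrary nonlinear filter on the history of each pair, followed by arbitrary weighted counts of subgraphs of treewidth $w$. At $K=\sqrt n e^{-Lm}$, these statistics fail unless $w=\Omega(L)$. This matches the exponent $O(1+L)$ in our running time. In particular, bounded treewidth cannot reach $K=\sqrt n e^{-\omega(m)}$.

For $K=n^a$ with $0<a<1/2$, part (a) shows that degree $\Omega(\log^2n/m)$ is needed. Polynomials of logarithmic degree therefore fail when $m=o(\log n)$, while our method succeeds in polynomial time when $m=\Omega(\log n)$.

These bounds are unconditional for the stated classes. For general polynomial-time algorithms they are evidence of hardness, not a proof.

## V. Conclusion

Each additional snapshot can reduce the efficiently recoverable cluster size by any prescribed constant factor, until the information limit $Km\asymp\log n$ is reached. The exponential tradeoff survives overlaps, unequal sizes and drift, and bounded-treewidth statistics cannot improve on it. It remains open to obtain practical running times and to let the number of memberships per node grow with $n$.

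## Appendix

### A. Proof of Theorem 1

Let $E^W=B^W-Z^W$. This matrix is symmetric and has zero diagonal. Each $B^t_{ij}$ with $i\neq j$ has mean $Z^t_{ij}$ and takes values in an interval of length $\kappa$. For any fixed nonzero matrix $G$, Hoeffding's inequality gives
$$\Pr\big(|\langle G,E^W\rangle|\ge s\big)\le2\exp\Big(-\frac{|W|s^2}{\kappa^2\|G\|_F^2}\Big).\tag{6}$$
For the average $E^W(X,X')$, we have $\|G\|_F^2=1/(|X||X'|)$.

We also use a deterministic bound. If all entries of $M$ are at most $h$ in absolute value, then
$$|M(v,X)-M(v,X')|\le\frac{2h\,|X\triangle X'|}{\max(|X|,|X'|)}.\tag{7}$$
Indeed, the uniform distributions on $X$ and $X'$ are at $\ell_1$ distance $2-2|X\cap X'|/\max(|X|,|X'|)$. We may take $h=1$ for $Z^W$ and $h=\kappa$ for $B^W$.

The first two lemmas explain the choice of the max norm.

**Lemma 1.** *For every interval $W$, the matrix $Z^W$ and its principal submatrices belong to $\mathcal M$.*

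*Proof.* Consider one cover, and index coordinates by its nonempty subfamilies $\mathcal F$. Let $b_v(\mathcal F)=1$ if $v$ lies in every cluster of $\mathcal F$, and $0$ otherwise. Let $a_v(\mathcal F)=(-1)^{|\mathcal F|+1}b_v(\mathcal F)$. Inclusion–exclusion gives $Z_{vu}=\langle a_v,b_u\rangle$, and each vector has fewer than $2^d$ nonzero coordinates. Finally, $\mathcal M$ is closed under averaging and under taking principal submatrices. ∎

**Lemma 2.** *If $M\in\mathcal M$ and $C$ is a set of at least $\ell$ indices, then some $S\subseteq C$ of size $\ell$ satisfies $|M(v,S)-M(v,C)|\le\varepsilon$ for all $v$.*

*Proof.* Let $\bar b_S$ be the mean of $b_u$ over $u\in S$. For a uniformly random $\ell$-subset $S$ of $C$, the variance formula for sampling without replacement gives $\mathbb E\|\bar b_S-\bar b_C\|_2^2\le\gamma/\ell$. Choose $S$ with $\|\bar b_S-\bar b_C\|_2^2\le\gamma/\ell$. Then $|\langle a_v,\bar b_S-\bar b_C\rangle|\le\gamma/\sqrt\ell\le\varepsilon$ for every $v$. ∎

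The main step shows that the list approximates every sufficiently persistent cluster.

**Lemma 3.** *Let $C$ be $m$-persistent, with $k=|C|\ge\sqrt n e^{-Lm}$. With probability at least $1-4e^{-km}$, some $X\in\mathcal L$ satisfies $|X\triangle C|\le5\zeta k$.*

*Proof.* If $k\le\ell/\delta$, then $C\in\mathcal L$. So assume $k>\ell/\delta$. This implies $\delta k\ge1$, $\ell\le\zeta k$ and $k\ge2/\xi$. Take $W$ and $(C^t)_{t\in W}$ from Definition 2, and write $M=Z^W$ and $E=E^W$.

*Step 1: drift.* Let $F$ be the set of nodes that lie in $C^t\triangle C$ for more than $\varepsilon m$ times $t\in W$. Double counting gives $|F|\le\delta k/\varepsilon=\zeta k$.

The average $Z^t(v,C^t)$ equals $1$ for $v\in C^t$ and is at most $\theta$ otherwise. By (7), it differs from $Z^t(v,C)$ by at most $2\delta\le\varepsilon$. Averaging over $t$, we obtain for every $v\notin F$
$$M(v,C)\ge1-2\varepsilon\ \text{ if }v\in C,\qquad M(v,C)\le\theta+2\varepsilon\ \text{ if }v\notin C.\tag{8}$$
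Hence, for $v\notin F$, any number within $3\varepsilon$ of $M(v,C)$ is at least $\tau$ exactly when $v\in C$.

*Step 2: screening.* Choose $S\subseteq C$ by applying Lemma 2 to $M$. This choice does not depend on the data. Let $V$ be given by (2).

Call $v\notin S$ *noisy* if $|E(v,S)|\ge\varepsilon$. These events involve disjoint sets of pairs, so they are independent. By (6) and (1), each has probability at most
$$2e^{-m\ell\varepsilon^2/\kappa^2}\le\rho:=e^{-2m/\xi-2Lm}.$$
Since $\zeta\ge\xi$, the probability that $C$ contains at least $\zeta k$ noisy nodes is at most $2^k\rho^{\zeta k}\le e^{-km}$.

Next let $j=\lceil\xi k^2\rceil$. Using $n\le k^2e^{2Lm}$ and $e/\xi\le e^{1/\xi}$, the probability of at least $j$ noisy nodes in total is at most
$$\Big(\frac{en\rho}{j}\Big)^j\le\Big(\frac e\xi\,e^{-2m/\xi}\Big)^j\le e^{-mj/\xi}\le e^{-km}.$$

Assume that neither event occurs. By (8), a node outside $S\cup F$ that is not noisy lies in $V$ exactly when it lies in $C$. With $C'=C\cap V$, it follows that
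$$|C\setminus C'|\le3\zeta k,\qquad |V|\le k+\zeta k+\xi k^2\le2\xi k^2.\tag{9}$$
In particular, $|C'|\ge k/2\ge\ell$.

*Step 3: denoising.* Condition on all pairs with an endpoint in $S$. This fixes $V$ and the events of Step 2, and leaves the law of $E_V$ unchanged.

The unit sphere of $\mathbb R^V$ has a $\frac14$-net of size at most $9^{|V|}$, and $\|E_V\|\le2\max_z|z^\top E_Vz|$ with $z$ ranging over the net. By (6) and (9),
$$\Pr(\|E_V\|\ge\delta k)\le2\cdot9^{2\xi k^2}e^{-6\xi mk^2}\le2e^{-\xi mk^2}\le2e^{-km}.$$

Assume $\|E_V\|<\delta k$. By Lemma 1, $M_V$ is feasible for (3). Hence $\|\hat M-M_V\|\le2\delta k+1\le3\delta k$. Applying this matrix to the vector $\mathbf 1_{C'}/|C'|$ gives
$$\sum_{v\in V}\big(\hat M(v,C')-M(v,C')\big)^2\le\frac{9\delta^2k^2}{|C'|}\le18\delta^2k.$$
Let $F'$ be the set of $v\in V$ with $|\hat M(v,C')-M(v,C')|>\varepsilon$. Then $|F'|\le18\zeta^2k\le\zeta k$.

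*Step 4: rounding.* Choose $S'\subseteq C'$ by applying Lemma 2 to $\hat M$ and $C'$, and let $X$ be given by (4). By (7) and (9), $|M(v,C')-M(v,C)|\le6\zeta\le\varepsilon$. So every $v\in V\setminus F'$ satisfies
$$|\hat M(v,S')-M(v,C)|\le3\varepsilon.$$
By (8), $X\triangle C\subseteq(C\setminus C')\cup F\cup F'$. This set has at most $5\zeta k<k$ nodes, so $X$ is nonempty and belongs to $\mathcal L$. ∎

The last lemma controls the refinement and the test (5).

**Lemma 4.** *With probability at least $1-6d/N^2$, the following hold for every interval $J$.*

*(a) If $C$ is a cluster at some time and $|C||J|\ge\frac c2\log N$, then $|E^J(v,C)|\le\varepsilon$ for all $v$.*

*(b) If node sets $R,R'$ satisfy $|R||J|\ge c\log N$ and $\zeta|R|\le|R'|\le|R|$, then $|E^J(R',R)|\le\varepsilon$.*

*Proof.* At most $dN$ sets are ever clusters, so (a) involves at most $dN^3$ triples $(J,C,v)$. By (6), each fails with probability at most $2N^{-3/\zeta}\le2N^{-5}$.

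For (b), given $J$ and $|R|=k$, there are at most $n^{2k}$ pairs $(R,R')$. By (6), each fails with probability at most $2N^{-6k}$. The total is at most $2T^2\sum_{k\ge1}N^{-4k}\le4/N^2$. ∎

We now prove the theorem. For each set $C$ that is ever a cluster, let $m_C$ be the largest $m$ for which it is $m$-persistent. Apply Lemma 3 to all such $C$ with $|C|\ge\sqrt n e^{-Lm_C}$ and $|C|m_C\ge c\log N$. The total failure probability is at most $4dN^{1-c}\le4d/N^2$. Assume that all these conclusions hold, together with those of Lemma 4. The rest of the argument is deterministic.

*Part (i).* We have $m_C\ge\max(m,|J|)$, so some $X\in\mathcal L$ has $|X\triangle C|\le5\zeta|C|$. Since $C$ is a cluster throughout $J$, the average $Z^J(v,C)$ equals $1$ on $C$ and is at most $\theta$ elsewhere. By Lemma 4(a), $C$ satisfies (5).

By (7), $|B^J(v,X)-B^J(v,C)|\le10\kappa\zeta=\varepsilon$ for all $v$. The refinement of $X$ is therefore exactly $C$, and $C\in\hat{\mathcal C}(J)$.

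*Part (ii).* Let $Z=Z^J$ be the matrix of the constant cover. Take $R\in\hat{\mathcal C}(J)$ and put $k=|R|$. Applying Lemma 4(b) to sets $R'$ of size $\lceil\zeta k\rceil$ gives
$$\#\{u:E^J(u,R)>\varepsilon\}<\zeta k,\qquad\#\{u:E^J(u,R)<-\varepsilon\}<\zeta k.\tag{10}$$

Applying it with $R'=R$ and using (5) gives $Z(R,R)\ge1-2\varepsilon$. So some node shares a cluster with at least $(1-2\varepsilon)k$ nodes of $R$. That node lies in at most $d$ clusters. One of them, say $C$, satisfies
$$|C\cap R|\ge(1/d-2\varepsilon)k=(\theta+10\varepsilon)k.$$
We show that $R=C$.

Every $u\in C\setminus R$ has $Z(u,R)\ge\theta+10\varepsilon$, while $B^J(u,R)\le\theta+\varepsilon$ by (5). Thus (10) gives $|C\setminus R|<\zeta k$.

By separation, every $u\in R\setminus C$ has $Z_{uv}=0$ for at least $(1-\theta)|C|$ nodes $v\in C$. The number of these nodes that lie in $R$ is at least
$$(1-\theta)(1/d-2\varepsilon)k-\zeta k\ge(1/d-\theta-2\varepsilon-\zeta)k\ge9\varepsilon k.$$
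So $Z(u,R)\le1-9\varepsilon$, while $B^J(u,R)\ge1-\varepsilon$. Thus (10) gives $|R\setminus C|<\zeta k$.

It follows that $|C|\ge k/2$, so Lemma 4(a) applies to $C$. Together with (7), it gives
$$|B^J(v,R)-Z(v,C)|\le4\kappa\zeta+\varepsilon\le2\varepsilon\quad\text{for all }v.$$
If $v\in C$, then $B^J(v,R)\ge1-2\varepsilon>\theta+\varepsilon$, and (5) forces $v\in R$. If $v\notin C$, then $B^J(v,R)\le\theta+2\varepsilon<1-\varepsilon$, and (5) forces $v\notin R$. Hence $R=C$. ∎

### B. Proof of Theorem 2

We construct a dual certificate: a random variable $U$ with $\mathbb E[fx]=\mathbb E[fU]$ for all admissible $f$. By Cauchy–Schwarz, it then suffices to show that $\mathbb E[U^2]\le2\,\mathbb E[x^2]/\sqrt n$.

View a set $\alpha$ of indices $(ij,t)$ as a multigraph. Let $V(\alpha)$ consist of its endpoints together with nodes $1$ and $2$. Let $\operatorname{rk}\alpha$ be the number of edges in a spanning forest. Put
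$$B^\alpha=\prod_{(ij,t)\in\alpha}B^t_{ij},\qquad y^\alpha=\prod_{(ij,t)\in\alpha}\mathbf 1\{\sigma_i=\sigma_j\}.$$
Then $\mathbb E[B^\alpha\mid\sigma]=y^\alpha$ and $\mathbb E[y^\alpha]=r^{-\operatorname{rk}\alpha}$.

Let $\mathcal A$ be the family of sets $\alpha$ allowed in case (a) or (b). The data are binary and $\mathcal A$ is closed under subsets, so $f$ is a linear combination of the $B^\alpha$ with $\alpha\in\mathcal A$. The hypothesis gives $r\ge\sqrt n\,\Gamma^2$. This exceeds $2D+2$ in case (a) and $\sqrt n+2$ in case (b). Hence $|V(\alpha)|\le r$ for all $\alpha\in\mathcal A$.

Let $e_*$ be an auxiliary edge between $1$ and $2$. Call a nonempty $\beta\in\mathcal A$ *good* if the multigraph $\beta+e_*$ is connected and has no cut vertex. In that case $\beta$ itself connects $V(\beta)$. For good $\beta$ with $v=|V(\beta)|$, let $I_\beta$ be the event that the labels on $V(\beta)$ are all distinct. Since $v\le r$, we have $\Pr(I_\beta)\ge v!/v^v\ge e^{-v}$. Define
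$$u_\beta=\Big(1-\frac1r\Big)r^{1-v}\,\frac{\mathbf 1_{I_\beta}}{\Pr(I_\beta)},\qquad U=\sum_{\beta\text{ good}}\chi^{|\beta|}u_\beta B^\beta .$$

Given any $\sigma$ in $I_\beta$, the factors of $B^\beta$ are independent, with mean $0$ and variance $1/\chi$. Therefore
$$\mathbb E[UB^\alpha]=\sum_{\text{good }\beta\subseteq\alpha}\mathbb E[u_\beta\, y^{\alpha\setminus\beta}],\qquad \mathbb E[U^2]=\sum_{\beta\text{ good}}\chi^{|\beta|}\,\mathbb E[u_\beta^2].\tag{11}$$

**Lemma 5.** *For every $\alpha\in\mathcal A$, $\mathbb E[UB^\alpha]=\mathbb E[xB^\alpha]$.*

*Proof.* If $\alpha$ does not connect $1$ to $2$, then it has no good subset and $\mathbb E[xy^\alpha]=0$. Both sides vanish.

Otherwise, $\mathbb E[xB^\alpha]=(1-1/r)r^{-\operatorname{rk}\alpha}$. Let $\beta_0+e_*$ be the block of $\alpha+e_*$ that contains $e_*$, that is, the maximal connected subgraph containing $e_*$ and having no cut vertex. Then $\beta_0$ is good and contains every good subset of $\alpha$.

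Suppose $\beta\subsetneq\beta_0$ is good, and take $e\in\beta_0\setminus\beta$. Some cycle of the block contains both $e$ and $e_*$. Follow this cycle from $e$ in both directions until it meets $V(\beta)$. This gives a path in $\alpha\setminus\beta$ between two distinct nodes of $V(\beta)$. On $I_\beta$ their labels differ, so $u_\beta y^{\alpha\setminus\beta}=0$.

Only $\beta_0$ remains. By maximality of the block, each component of $\alpha\setminus\beta_0$ contains at most one node of $V(\beta_0)$. So, given any labels on $V(\beta_0)$, the mean of $y^{\alpha\setminus\beta_0}$ is $r^{-\operatorname{rk}(\alpha\setminus\beta_0)}$. For the same reason,
$$\operatorname{rk}\alpha=|V(\beta_0)|-1+\operatorname{rk}(\alpha\setminus\beta_0).$$
The term of $\beta_0$ in (11) is therefore $(1-1/r)r^{-\operatorname{rk}\alpha}$. ∎

**Lemma 6.** *Fix a set of $v\ge2$ nodes, and let $H_v$ be the sum of $\chi^{|\beta|}$ over all $\beta\in\mathcal A$ with endpoints in this set. Then $H_v\le(v-2)!\,(\Gamma/e)^v$.*

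*Proof.* In case (a), there are $h\le mv^2/2$ available indices. Since $j!\le D^j$ for $j\le D$,
$$H_v\le\sum_{j\le D}\frac{(\chi h)^j}{j!}\le\sum_{j\ge0}\frac{(\chi hD)^j}{(j!)^2}\le e^{2\sqrt{\chi hD}}\le e^{v\sqrt{2\chi mD}}\le(\Gamma/e)^v.$$

In case (b), first let $v\ge w+2$. Every graph of treewidth at most $w$ on the given nodes is contained in a $w$-tree on those nodes, and a $w$-tree has at most $wv$ edges. By Beineke and Pippert [20], the number of labeled $w$-trees on $v$ nodes is
$$\binom vw(wv-w^2+1)^{v-w-2}\le(wv)^{v-2}.$$
For $v\le w+1$, use the complete graph instead, which also has at most $wv$ edges. Each edge carries $m$ indices, and $v^{v-2}\le(v-2)!\,e^v$. Hence
$$H_v\le(wv)^{v-2}(1+\chi)^{mwv}\le(v-2)!\,\big(ew\,e^{\chi mw}\big)^v\le(v-2)!\,(\Gamma/e)^v.\qquad∎$$

Lemma 5 gives $\mathbb E[fx]=\mathbb E[fU]$. It remains to bound the norm of $U$. There are at most $n^{v-2}/(v-2)!$ choices of $V(\beta)$ of size $v$, and $\mathbb E[u_\beta^2]\le(1-1/r)^2r^{2-2v}e^v$. Also $\mathbb E[x^2]=(1-1/r)/r$. By (11) and Lemma 6,
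$$\frac{\mathbb E[U^2]}{\mathbb E[x^2]}\le r\sum_{v\ge2}n^{v-2}r^{2-2v}\Gamma^v=\frac{\Gamma^2}r\sum_{j\ge0}\Big(\frac{\Gamma n}{r^2}\Big)^j\le\frac2{\sqrt n}.$$
The last step uses $r\ge\sqrt n\,\Gamma^2$, which gives $\Gamma n/r^2\le\Gamma^{-3}\le\frac12$. ∎

## References

[1] Y. Chen, V. Kawadia and R. Urgaonkar, "Detecting overlapping temporal community structure in time-evolving networks," arXiv:1303.7226, 2013.

[2] Y. Chen and J. Xu, "Statistical-computational tradeoffs in planted problems and submatrix localization with a growing number of clusters and submatrices," *JMLR*, vol. 17, 2016.

[3] S. H. Lim, Y. Chen and H. Xu, "Clustering from general pairwise observations with applications to time-varying graphs," *JMLR*, vol. 18, 2017.

[4] K. Avrachenkov, M. Dreveton and L. Leskelä, "Community recovery in non-binary and temporal stochastic block models," arXiv:2008.04790.

[5] J. Lei, A. R. Zhang and Z. Zhu, "Computational and statistical thresholds in multi-layer stochastic block models," arXiv:2311.07773.

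[6] D. Taylor, R. S. Caceres and P. J. Mucha, "Super-resolution community detection for layer-aggregated multilayer networks," *Physical Review X*, vol. 7, 2017.

[7] B. Chin, E. Mossel, Y. Sohn and A. S. Wein, "Stochastic block models with many communities and the Kesten–Stigum bound," *COLT*, 2025.

[8] A. Carpentier, C. Giraud and N. Verzelen, "Phase transition for stochastic block model with more than $\sqrt n$ communities," parts I and II, arXiv:2509.15822 and arXiv:2511.21526.

[9] M. Gösgens and M. Dreveton, "Recovering small communities in the planted partition model," arXiv:2504.01663.

[10] E. Abbe and C. Sandon, "Community detection in general stochastic block models: fundamental limits and efficient recovery algorithms," arXiv:1503.00609.

[11] A. Anandkumar, R. Ge, D. Hsu and S. M. Kakade, "A tensor approach to learning mixed membership community models," *JMLR*, vol. 15, 2014.

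[12] S. Arora, R. Ge, S. Sachdeva and G. Schoenebeck, "Finding overlapping communities in social networks: toward a rigorous approach," *ACM EC*, 2012.

[13] N. Alon, M. Krivelevich and B. Sudakov, "Finding a large hidden clique in a random graph," *Random Structures & Algorithms*, vol. 13, 1998.

[14] A. Jalali and N. Srebro, "Clustering using max-norm constrained optimization," *ICML*, 2012.

[15] G. Pisier, "Remarques sur un résultat non publié de B. Maurey," *Séminaire d'Analyse Fonctionnelle*, 1980–1981.

[16] T. Schramm and A. S. Wein, "Computational barriers to estimation from low-degree polynomials," *Annals of Statistics*, vol. 50, 2022.

[17] Y. Sohn and A. S. Wein, "Sharp phase transitions in estimation with low-degree polynomials," *STOC*, 2025.

[18] Y. Luo and C. Gao, "Computational lower bounds for graphon estimation via low-degree polynomials," *Annals of Statistics*, vol. 52, 2024.

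[19] D. Kunisky and S. Mao, "Improved polynomial-time algorithms for detecting and recovering planted $\Theta(\sqrt n)$-cliques," arXiv:2609.24780, 2026.

[20] L. W. Beineke and R. E. Pippert, "The number of labeled $k$-dimensional trees," *Journal of Combinatorial Theory*, vol. 6, 1969.
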